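# Deblurring with a Potts Prior: A Constant Factor Approximation for Separable Blurs of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Tardos studied labeling problems in which an image is seen only through a nonnegative linear transformation. They obtained a constant factor when the transformation adds pixels in disjoint pairs. We consider blur, where the sums overlap and the transformation can be arbitrarily ill conditioned.

Our setting is a grid of fixed dimension $D$, with real intensities, one receiver, and the Potts prior with equal edge weights. For every nonnegative separable blur of width $r$, we find in polynomial time an image with $O_{D,\epsilon}(r^Dk)$ jumps whose residual is within a factor $1+\epsilon$ of the best image with $k$ jumps. This gives an $O_D(r^D)$ approximation of the energy, independent of the coefficients of the blur. An analogous guarantee holds for sparse regression with any Kronecker product of $D$ banded matrices. The method reduces both problems to hitting a family of tests of bounded size.

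## 1 Introduction

Most imaging devices record linear combinations of pixels. Nguyen and Tardos [13] therefore considered approximation algorithms for Metric Labeling with the assignment cost $\|Hf-o\|_2^2$, where $H$ is a nonnegative matrix and $o$ is the observed data. They gave a $(9+\epsilon)$-approximation for parallel MRI at speedup two. There $H$ splits into small independent blocks, so each block can be treated as one node with a larger label set.

For blur there is no such splitting. Every measurement overlaps its neighbors, and large patterns can be almost invisible. Under a $2\times2$ box blur, for example, a checkerboard that fades out smoothly over a $t\times t$ square is attenuated by a factor of order $t^2$. We show that ill conditioning is no obstacle to approximation when the blur is separable.

**The Potts prior.** An image is a function $f$ from the vertices of a $D$-dimensional rectangular grid to $\mathbb R$. A *jump* is a grid edge whose ends have different values, and $|\partial f|$ is the number of jumps. The energy is

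$$\|Hf-o\|_2^2+\lambda|\partial f|. \tag{1}$$

We call the first term the *residual*. Minimizing (1) is known as the inverse Potts problem [16].

**Our problem: Separable Imaging.** A matrix has *width* $r$ if the nonzero entries of each row lie in $r$ consecutive columns. We are given

$$H=(A_1\otimes\cdots\otimes A_D)\,\mathrm{diag}(c),$$

where the $A_i$ are nonnegative matrices of width $r$, and $c$ assigns an arbitrary positive sensitivity to each pixel. All input numbers are rational. This includes box, binomial and truncated Gaussian blurs, and motion blur along an axis. The rows of $A_i$ need not be related to each other. Thus the blur along an axis may change with the position on that axis, and the data may be subsampled along each axis, as in super-resolution.

Our main result, Theorem 4, says that for fixed $D$ and $\epsilon>0$, and any budget $k$, one can find in polynomial time an image $f$ with

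$$\|Hf-o\|_2^2\le(1+\epsilon)\min_{|\partial f^*|\le k}\|Hf^*-o\|_2^2,\qquad |\partial f|\le C(D,\epsilon)\,r^Dk.$$

The same holds with nonzero pixels in place of jumps, and then the $A_i$ may have entries of either sign.

**Note.** Our intensities are unrestricted reals. We do not treat the integer labels or the truncated linear metric of [13]. Our constants and the degree of the running time are large. Some restriction on $H$ beyond locality is necessary: Theorem 5 rules out the guarantee for two separable receivers unless P = NP.

**Related works.** For $H=I$ and a finite label set, Kleinberg and Tardos [10] give a 2-approximation. Raj and Zabih [14] applied graph cuts to deconvolution, and iterative methods for (1) appear in [9, 16]. These methods have no worst-case approximation ratio. Xu and Fan [17] prove global recovery guarantees under a restricted isometry condition. Guarantees for two-dimensional sparse deconvolution such as [12] assume well separated sources. We know of no published constant ratio for separable blur that is independent of the entries of $H$.

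For general sparse regression, Axiotis and Sviridenko [2] enlarge the support by a factor proportional to the restricted condition number. Lin, Mirrokni and Woodruff [11] show that no smaller power of it suffices, under a form of the Small-Set Expansion Hypothesis. Already for the box blur above, that number grows polynomially with $k$. The closest algorithmic idea is due to Kelner, Koehler, Meka and Rohatgi [8]. They overcome ill conditioning with a hierarchical orthogonal basis when the dependency graph of the covariates has small treewidth. Our grids have unbounded treewidth for $D\ge2$.

We use several classical ideas. Our tents are a version of the Faber–Schauder basis, tensored as in sparse grids [4]. Finding outliers through small certificates and an extension theorem is in the spirit of Fefferman [5]. We also use the random order analysis of search trees [15], the iterated maximal function [7], threshold rounding for prize-collecting problems [3], and the Local Lemma [6]. The main new step is an extension theorem for tensor products (Theorems 2 and 3).

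**Organization.** Section 2 reduces the imaging problem to sparse regression. Section 3 gives the construction on one axis. Section 4 combines the axes and proves the main result. Section 5 treats two receivers.

## 2 The Problem Reduces to Sparse Regression

Cut each axis into blocks of $r$ consecutive indices, the last possibly shorter. A *cell* is a product of blocks. The *window* $W_q$ of a cell $q$ is the union of the existing cells in $q+\{0,1\}^D$. Every row of $H$ is supported in a window.

The *sparse problem* is to minimize $\|Hx-o\|_2^2$ over vectors $x$ supported on at most $k$ cells. For either problem, an $(\alpha,C)$-*approximation* is a polynomial time algorithm that returns at most $\alpha$ times the optimal residual, using at most $Ck$ cells or jumps.

**Conventions.** The notation $O(\cdot)$ hides factors depending only on $D$, and $1/\epsilon$ is a sufficiently large fixed integer. We assume $k\ge1$, since $k=0$ is trivial.

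Once the support or the set of permitted jumps is fixed, we have a least squares problem, with a solution of polynomial bit length. So for a polynomially bounded $\beta$, every such optimal residual is zero or lies in $[2^{-\beta},2^\beta]$.

We may therefore assume that we are given $\rho>0$ that is at least the optimal residual, and aim for residual $(1+O(\epsilon))\rho$. Indeed, try all $\rho=2^{-\beta-1}(1+\epsilon)^t$ up to $2^{\beta+1}$ and discard outputs that violate the size bound. Reoptimize each remaining output on its own support or jump set, and keep the best. If the optimum is zero, the first trial yields zero.

**The background.** Assign each row of $H$ to a cell whose window contains its support. Let $\rho_q(f)$ be the residual of the rows assigned to $q$. For the constant image $\alpha$, this residual is a quadratic

$$a_q(\alpha)=a_q(m_q)+s_q(\alpha-m_q)^2,\qquad s_q\ge0.$$

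Given $\mu>0$ and a labeling $g$ of the cells by reals, put

$$\mathrm{cost}(g)=\sum_q\min\{\mu,a_q(g_q)\}+\mu\,\mathrm{cut}(g),$$

where $\mathrm{cut}(g)$ counts adjacent pairs of cells with different labels. We can find $g$ in polynomial time such that, for every real labeling $g^*$,

$$\mathrm{cost}(g)\le\sum_q\min\{\mu,a_q(g^*_q)\}+2\mu\,\mathrm{cut}(g^*)+3\mu. \tag{2}$$

For a finite label set this holds without the last term. The rounding of [10], which can be derandomized, preserves the expected assignment cost and at most doubles the separation cost. We apply it to the relaxation with doubled edge weights.

To obtain a finite label set, let $K$ be the number of cells. For each $q$ with $s_q>0$, choose a rational $\gamma_q>0$ with $\mu/(4K^2)\le s_q\gamma_q^2\le\mu/K^2$. Use the labels $m_q+i\gamma_q$ for integers $|i|\le2K$, together with $0$. Moving each value of $g^*$ to the nearest label does not increase the cut. If $a_q(g^*_q)<\mu$ and $s_q>0$, then $g_q^*$ moves by at most $\gamma_q$, so $a_q$ grows by at most $3\mu/K$. No other term grows. This proves (2).

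**Choosing $\mu$.** Let $f^*$ be optimal for the budget $k$. For a set $Y$ of cells, write $\rho^*(Y)=\sum_{q\in Y}\rho_q(f^*)$. We try $\mu=\epsilon^{2t+1}\rho/k$ for each integer $0\le t<1/\epsilon$. The corresponding intervals $(\epsilon\mu,\mu/\epsilon]$ are disjoint. Hence for one choice, the cells with $\rho_q(f^*)$ in that interval contribute at most $\epsilon\rho$. Fix this choice, and let $L=\{q:\rho_q(f^*)>\mu/\epsilon\}$.

Call $q$ *rough* if $f^*$ is not constant on $W_q$. There are at most $2^Dk$ rough cells. Let $g^*_q$ be the value of $f^*$ at any pixel of $q$. Then $\mathrm{cut}(g^*)\le D2^Dk$, and $a_q(g_q^*)=\rho_q(f^*)$ unless $q$ is rough. Since $\mu|L|$ and $\mu k$ are at most $\epsilon\rho$, (2) gives

$$\mathrm{cost}(g)\le\rho^*(L^c)+O(\epsilon\rho).$$

**The correction is sparse.** View $g$ as an image. Call $q$ *bad* if it is rough, or $g$ is not constant on $W_q$, or $a_q(g_q)\ge\mu$. There are $O(\rho/\mu)$ bad cells. Let $X$ be the union of their windows, and let $f'$ equal $f^*$ on $X$ and $g$ elsewhere. The set $Y$ of cells whose windows meet $X$ also has size $O(\rho/\mu)$. There are three cases.

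- If $q$ is bad, then $\rho_q(f')=\rho_q(f^*)$.
- If $q\notin Y$, then $\rho_q(f')=a_q(g_q)$.
- Otherwise $f^*$ and $g$ are both constant on $W_q$. As $H$ is nonnegative, each measurement of $f'$ assigned to $q$ lies between the corresponding measurements of $f^*$ and $g$. So $\rho_q(f')\le\rho_q(f^*)+a_q(g_q)$.

Summing over the cells,

$$\|Hf'-o\|_2^2\le\mathrm{cost}(g)+\rho^*(Y)\le\mathrm{cost}(g)+\rho^*(L)+\epsilon\rho+\epsilon\mu|Y|\le(1+O(\epsilon))\rho.$$

The vector $f'-g$ is supported on $O(\rho/\mu)=O(\epsilon^{-2/\epsilon}k)$ cells. We solve the sparse problem approximately with this budget and the data $o-Hg$, and return $g+x$. Its number of jumps is at most $r^{D-1}\mathrm{cut}(g)$, plus $2Dr^D$ for each cell in the support of $x$. We have proved the following.

**Theorem 1.** *Let $H$ be nonnegative, with each row supported in a window. A $(1+\epsilon,C)$-approximation for its sparse problem, with $C\ge1$, gives a $(1+O(\epsilon),\,O(C\epsilon^{-2/\epsilon}r^D))$-approximation for its imaging problem.* □

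## 3 The Construction on One Axis

Let $n=2^J\ge4$ and $V=(\mathbb R^r)^{\mathbb Z_n}$. Give $V$ the inner product $x^TGy$, where $G$ is positive definite and block tridiagonal. Vectors whose supports are at cyclic distance at least two are then orthogonal. Norms, adjoints, projections and the semidefinite order $\preceq$ all refer to this inner product.

**Tents.** Let $a\in\mathbb Z_n$ and $u,u'\ge1$ with $u+u'\le n$. For $z\in\mathbb R^r$, let $h_{a,u,u'}z$ be the vector of least norm that equals $z$ at $a$ and is supported in the open arc $(a-u,a+u')$.

This vector is orthogonal to every $x$ that vanishes at $a-u$, $a$ and $a+u'$. The part of $x$ inside the arc is orthogonal to it by minimality, and the rest is at distance at least two. Hence the orthogonal projection $Q_{a,u,u'}$ onto the range of $h_{a,u,u'}$ depends only on the values at these three points. If $x$ vanishes at both ends, its projection is $h_{a,u,u'}x(a)$. Therefore

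$$Q_{a,u,u'}x=h_{a,u,u'}\big(x(a)-e_{a,u,u'}(x)\big), \tag{3}$$

where $e_{a,u,u'}(x)$ is a linear function of $x(a-u)$ and $x(a+u')$ only. We claim that

$$\sum_a\ \sum_{u+u'<n}(u+u'+2)^{-3}\,Q_{a,u,u'}\preceq I. \tag{4}$$

Order $\mathbb Z_n$ at random. Call $(a,u,u')$ *active* if, among the points of the closed arc, the two ends come first and $a$ comes third. This has probability at least $(u+u'+2)^{-3}$. Distinct active triples have distinct centers, and the open arc of the later center avoids all three points of the earlier triple. So the active projections have orthogonal ranges, and their sum is at most $I$. Taking expectations gives (4).

For $0\le j<J$, put $h_{j,a}=h_{a,2^j,2^j}$. Let $h_{J,a}z$ be the vector of least norm with value $z$ at $a$. Let $Q_{j,a}$ be the projection onto the range of $h_{j,a}$. In all cases this range is supported at distance less than $2^j$ from $a$. It is orthogonal to all vectors vanishing on the *stencil* $\{a,a\pm2^j\}$.

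**The random mesh.** Choose a uniform *shift* $\sigma\in\mathbb Z_n$. Put $S_j=\sigma+2^j\mathbb Z_n$ for $j\le J$, and $S_j=\emptyset$ for $j>J$. Let $\mathrm{lev}(a)$ be the largest $j$ with $a\in S_j$. The *tent space* $U_a$ is the range of $h_{\mathrm{lev}(a),a}$.

If $b\ne a$ and $\mathrm{lev}(b)\le\mathrm{lev}(a)$, then $U_b$ vanishes on the stencil of $(\mathrm{lev}(a),a)$. So the tent spaces are mutually orthogonal, and they span $V$ by dimension. With $p_j=\Pr[\mathrm{lev}(a)=j]\le2^{-j}$, we get

$$\sum_{j,a}p_jQ_{j,a}=I. \tag{5}$$

A *node* of level $j$ is a pair $v=(j,a)$ with $a\in S_j$. Its *depth* is $d(v)=\mathrm{lev}(a)-j$, and we put $\kappa(v)=(1+d(v))^2$. Its *parents* are the nodes $v'=(j+1,a')$ with $a'$ in its stencil. A node has at most two parents and at most three children. Define the $r\times r$ matrix $t_{vv'}$ by $t_{vv'}z=(h_{v'}z)(a)$. Sums over $v'$ will always range over the parents of $v$.

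Let $V_j$ be the orthogonal complement of the vectors vanishing on $S_j$. It contains the range of $h_{j,a}$ for $a\in S_j$, and each $y\in V_j$ equals $\sum_{a\in S_j}h_{j,a}y(a)$. Since $V_{j+1}\subseteq V_j$,

$$h_{v'}=\sum_{v\text{ child of }v'}h_vt_{vv'}. \tag{6}$$

This has three consequences.

(a) For any function $\psi$ from the nodes to $\mathbb R^r$,
$$\sum_vh_v\Big(\psi(v)-\sum_{v'}t_{vv'}\psi(v')\Big)=\sum_{v\text{ of level }0}h_v\psi(v).$$

(b) If $v'=(j+1,a')$ is a parent of $v$, then $\|h_vt_{vv'}z\|\le\|h_{j,a'}z\|$. This is an equality for $v=(j,a')$. For the other children, (6) writes $h_{j,a'}z$ as $h_{v'}z$ minus their terms. These terms lie in distinct tent spaces of level $j$, so they are orthogonal to each other and to $V_{j+1}$.

(c) By iterating (6), the range of $h_{j,a}$ lies in the sum of $U_a$ and the spaces $U_{a\pm2^l}$ with $j\le l<\mathrm{lev}(a)$. So only nodes located at $b$ or $b\pm2^{\mathrm{lev}(b)}$ can have a component in $U_b$. The sum of $1/\kappa(v)$ over these nodes is at most $3\pi^2/6<5$.

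**Estimates.** A *random estimate* at the node $(j,a)$ is the map $e_{a,u,u'}$, where the *offsets* $u,u'$ are independent and uniform in $\{0,\dots,\lceil2^{j-1}\rceil-1\}$. If $uu'=0$, we define $e_{a,u,u'}(x)=x(a)$ and $Q_{a,u,u'}=0$.

The estimate *reads* the points $a-u$ and $a+u'$, and depends on no others. Each of these points is uniform on a set of size at least $2^{j-1}$. At level $0$ the estimate is exactly $x(a)$.

**Definition 1.** *A difference at the node $v$ is an operator of one of the forms*

$$h_v\Big(e_v-\sum_{v'}t_{vv'}e_{v'}\Big)\qquad\text{or}\qquad h_vt_{vv'}\,(e_{v'}-\tilde e_{v'}),$$

*where $e_v$, $e_{v'}$ and $\tilde e_{v'}$ are random estimates at the indicated nodes.*

A difference reads at most six points.

**Lemma 1.** *There are operators $\Lambda_v\succeq0$, depending on $\sigma$, such that every difference $T$ at $v$ satisfies $\mathbb E[T^*T]\preceq\Lambda_v$, and $\mathbb E_\sigma\sum_v\kappa(v)\Lambda_v\preceq O(1)I$.*

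*Proof.* Let $Y_v$ be the expectation of $Q_{a,u,u'}$ over the offsets at $v=(j,a)$. Write an estimate as $x(a)-\eta$. Allowing a larger support can only decrease the norm of a tent. So (3) gives

$$\|h_{l,a}\eta\|\le\|Q_{a,u,u'}x\|\qquad\text{for } l\in\{j-1,j\},\ l\ge0. \tag{7}$$

With exact values in place of estimates, a difference of the second form is zero. So is one of the first form if $d(v)>0$. If $d(v)=0$, the first form gives $Q_vx$. This is because $Q_v$ annihilates $V_{j+1}$, and subtracting $\sum_{v'}h_{v'}x(a')$ from $x$ makes it vanish on the stencil except at $a$.

Thus $Tx$ is this exact term plus at most three error terms, each bounded by (7) and (b). By Cauchy–Schwarz we may take

$$\Lambda_v=4\Big(\mathbf 1_{d(v)=0}\,Q_v+Y_v+\sum_{v'}Y_{v'}\Big).$$

The projections $Q_v$ of depth zero sum to $I$. A node of depth $d$ has at most one child of depth $d+1$ and at most two of depth zero. Hence

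$$\sum_v\kappa(v)\Lambda_v\preceq4I+28\sum_v\kappa(v)Y_v.$$

The pair $(j,a)$ is a node of depth $d$ with probability at most $2^{-j-d}$, so its expected weight is $O(2^{-j})$. Given offsets $u,u'\ge1$ have probability at most $4^{1-j}$ at level $j$, and occur only if $2^j\ge u+u'+2$. The total expected coefficient of $Q_{a,u,u'}$ is therefore $O((u+u'+2)^{-3})$. Now apply (4). □

## 4 Constant Approximation via Small Tests

We now solve the sparse problem. Scaling coordinates preserves supports, so we may assume $c=1$. Let $F$ be an unconstrained least squares solution, with residual $\rho_0$. Then

$$\|Hx-o\|_2^2=\rho_0+\|H(F-x)\|_2^2.$$

Pad each $A_i$ with zero columns to $n=2^J\ge4$ full blocks. The padding will be deleted from the output. On axis $i$ use the inner product given by $G_i=A_i^TA_i+\gamma I$, and on images use the tensor product of these inner products. Its norm satisfies $\|y\|\ge\|Hy\|_2$.

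Put $\mu=\epsilon\rho/k$, and let $x^*$ be an optimal solution of polynomial bit length. We choose $\gamma>0$, also of polynomial bit length, so small that $\|F-x^*\|^2\le\|H(F-x^*)\|_2^2+\mu$. Then

$$\Psi:=\|F-x^*\|^2+\mu k\le\rho-\rho_0+2\epsilon\rho. \tag{8}$$

Our task is to change $F$ on few cells so that its squared norm drops to about $\Psi$.

One could expand $F$ in products of tents and delete the components whose stencils meet the support of $x^*$. But one cell in the stencil of a large tent then costs the whole tent. We need to move stencils away from such cells, differently in different parts of the image, and still reproduce $F$ exactly. The next construction does this.

### The tests and their construction

Choose the shifts of the $D$ axes independently. A *product node* is a tuple $\mathbf v=(v_1,\dots,v_D)$ with one node from each axis. Put $h_{\mathbf v}=\bigotimes_ih_{v_i}$ and $\kappa(\mathbf v)=\prod_i\kappa(v_i)$. For any vectors $y_{\mathbf v}$ in the ranges of the $h_{\mathbf v}$,

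$$\Big\|\sum_{\mathbf v}y_{\mathbf v}\Big\|^2\le5^D\sum_{\mathbf v}\kappa(\mathbf v)\|y_{\mathbf v}\|^2. \tag{9}$$

To see this, project onto each product of tent spaces, apply Cauchy–Schwarz using (c), and sum.

For every product node $\mathbf v$ and axis $i$, draw an independent random estimate $e_i(\mathbf v)$ at $v_i$. Let $N(\mathbf v)$ consist of the product nodes obtained from $\mathbf v$ by replacing some coordinates, possibly none, by parents.

**Theorem 2.** *For fixed shifts there is an identity*

$$I=\sum_{\mathbf v}\ \sum_{\theta\in\Theta(\mathbf v)}\pm T_\theta,\qquad|\Theta(\mathbf v)|\le m:=2^DD!,$$

*valid for all values of the offsets. Each $T_\theta$ is a tensor product whose $i$th factor is a difference at $v_i$, formed from estimates $e_i(\mathbf w)$ with $\mathbf w\in N(\mathbf v)$. The index sets, the signs, and the nodes $\mathbf w$ used do not depend on the offsets.*

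The identity is a discrete form of the fact that the integral of a Jacobian determinant depends only on boundary values. Its cancellation is the one familiar from the matrix-tree theorem.

*Proof.* Let $w=(w_{is})$ be a $D\times D$ array whose column $s$ consists of nodes of axis $s$. Each row is a product node. Define

$$\Phi(w)=e_1(\text{row }1)\otimes\cdots\otimes e_D(\text{row }D).$$

Fix an axis $s$, and write $\Phi[z]$ for the result of substituting $z$ for column $s$. For a node $v$ of this axis, let $\bar v$ be the constant column. For a parent $v'$ and $0\le i\le D$, let $z^i$ be the column with $v'$ in the positions $\{1,\dots,i\}\cup\{s\}$ and $v$ elsewhere. Define

$$
\begin{aligned}
M_{s*}\Phi&=\sum_{v\text{ of level }0}h_v\Phi[\bar v],\\
M_{ss}\Phi&=\sum_vh_v\Big(\Phi[\bar v]-\sum_{v'}t_{vv'}\Phi[z^0]\Big),\\
M_{si}\Phi&=\sum_v\sum_{v'}h_vt_{vv'}\big(\Phi[z^{i-1}]-\Phi[z^i]\big)\qquad(i\ne s).
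\end{aligned}
$$

Here $h_v$ and $t_{vv'}$ multiply tensor factor $s$ on the left. We have $z^{s-1}=z^s$, and $z^D$ is the constant column $v'$. So telescoping and (a) give $\sum_{i=1}^DM_{si}=M_{s*}$.

Operations for different axes act on different columns and different tensor factors, so they commute. Applying one operation for each axis to $\Phi$ yields an operator on images. We claim that

$$\sum_\pi\mathrm{sgn}(\pi)\,M_{1\pi(1)}\cdots M_{D\pi(D)}\Phi=I, \tag{10}$$

where $\pi$ ranges over the permutations of the axes.

The left side is $\det(M_{si})\,\Phi$. With $\mathbf 1_i$ denoting the unit row vectors, row $s$ of this matrix equals

$$M_{s*}\mathbf 1_s+\sum_{i\ne s}M_{si}(\mathbf 1_i-\mathbf 1_s).$$

Expand by linearity in the rows. A term is specified by a set $K$ of axes and a choice $\phi(s)\ne s$ for each $s\in K$. It equals

$$\prod_{s\in K}M_{s\phi(s)}\prod_{s\notin K}M_{s*}\ \Phi$$

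times the determinant with rows $\mathbf 1_{\phi(s)}-\mathbf 1_s$ for $s\in K$ and $\mathbf 1_s$ for $s\notin K$.

- If $K$ is empty, the term is $I$. Estimates of level $0$ are exact, and $h_{0,a}$ simply places a value at $a$.
- If $K$ is nonempty and $\phi(K)\subseteq K$, the determinant is zero. Its $|K|$ rows indexed by $K$ are zero-sum vectors supported on $K$, and so are dependent.
- Otherwise $i=\phi(s)\notin K$ for some $s\in K$. The operation $M_{i*}$ puts $w_{ii}$ at level $0$. Factor $i$ of $\Phi$ is then exact, and does not depend on $w_{is}$. But $M_{si}$ subtracts two expressions that differ only in $w_{is}$, so the term is zero.

This proves (10).

Now expand the summand of a permutation $\pi$. Choose a node $v_s$ on every axis, and a parent $v'_s$ whenever $\pi(s)\ne s$. Within the remaining bracket of $M_{s\pi(s)}$, only the entry in row $\pi(s)$ varies. Each row is thus affected by exactly one bracket, and the expression factors as a tensor product.

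If $\pi(i)=i$, factor $i$ is a difference of the first form. If $\pi(i)\ne i$, then $w_{ii}=v'_i$ is fixed, another entry of row $i$ varies, and the factor is multiplied by $h_{v_i}t_{v_iv'_i}$. This is a difference of the second form. For each $\mathbf v$ there are at most $2^DD!$ choices. □

We use two families of *tests*. A test is an operator $T$ with a weight and a set of cells that it reads. The vector $Tx$ depends only on the values of $x$ at those cells. For a tuple of levels $\mathbf j$, write $|\mathbf j|=\sum_ij_i$.

- A *tent test* is $Q_{\mathbf j,\mathbf a}=\bigotimes_iQ_{j_i,a_i}$, for any $\mathbf j$ and any cell $\mathbf a$. Its weight is $p_{\mathbf j}=\prod_ip_{j_i}$. It reads the product of the stencils.
- A *movable test* is specified by the shifts, a product node $\mathbf v$, an index $\theta\in\Theta(\mathbf v)$, and values of the offsets occurring in $T_\theta$. Its weight is $\kappa(\mathbf v)$ times the probability of these shifts and offsets. It reads the product of the sets read by its factors.

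There are $n^{O(1)}$ tests, each reading at most $6^D$ cells.

For a set $B$ of cells, let $P_B(x)$ be the weighted sum of $\|Tx\|^2$ over the tent tests that read no cell of $B$. Define $P'_B(x)$ in the same way for movable tests. Then, for a constant $C_1=O(1)$,

$$P_\emptyset(x)=\|x\|^2,\qquad P'_\emptyset(x)\le C_1\|x\|^2. \tag{11}$$

The equality is the tensor product of (5). For the inequality, the factors of $T_\theta$ use independent offsets, so $\mathbb E[T_\theta^*T_\theta]\preceq\bigotimes_i\Lambda_{v_i}$. Multiply by $\kappa(\mathbf v)$, sum, and average over the independent shifts using Lemma 1.

### Extending from the remaining cells

A *box* is a product of arcs, where the whole cycle counts as an arc. For $0<\delta<1$, let $B^\delta\supseteq B$ be the union of the boxes in which $B$ has density greater than $\delta$.

**Lemma 2.** $|B^\delta|\le(2D/\delta)^D|B|$.

*Proof.* Put $E_0=B$. Let $E_i$ be the union of all arcs parallel to axis $i$ in which $E_{i-1}$ has density greater than $\delta/D$. A minimal subcover uses each cell at most twice, so $|E_i|\le(2D/\delta)|E_{i-1}|$.

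Take a box in which $B$ has density greater than $\delta$. Among its slices spanned by the first $i$ axes, call those contained in $E_i$ full, and let $\varphi_i$ be their fraction. An $i$-dimensional slice is full if more than a $\delta/D$ fraction of its $(i-1)$-dimensional slices are full. Hence $\varphi_i\ge\varphi_{i-1}-\delta/D$. Since $\varphi_0>\delta$, we get $\varphi_D>0$, so the box lies in $E_D$. □

Let $R(\mathbf j,\mathbf a)$ be the box of cells at distance less than $2^{j_i+4}$ from $a_i$ on each axis $i$. Call $(\mathbf j,\mathbf a)$ *light* if $B$ has density at most $\delta$ in this box. The box then contains at most $32^D\delta2^{|\mathbf j|}$ cells of $B$. If $(\mathbf j,\mathbf a)$ is not light, the support of its tent lies in $B^\delta$.

We need the Local Lemma with its standard bound on conditional probabilities [6]. Consider events determined by independent random variables. Suppose that each bad event has probability at most $1/(4\Delta)$ and shares variables with at most $\Delta$ bad events. Then with positive probability no bad event occurs. Conditioning on this at most doubles the probability of any event that shares variables with at most $\Delta$ bad events. This is the general statement with all parameters equal to $1/(2\Delta)$.

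**Theorem 3.** *There is $\delta_0>0$, depending only on $D$, with the following property. For every $F$ and $B$, some vector $y$ agrees with $F$ outside $B^{\delta_0}$ and satisfies $\|y\|^2=O(P'_B(F))$.*

*Proof.* Fix the shifts, and take $\delta=\delta_0$. For each light product node $\mathbf v=(\mathbf j,\mathbf a)$, the bad event is that some $T_\theta$ with $\theta\in\Theta(\mathbf v)$ reads a cell of $B$.

These operators read at most $m6^D$ cells. The coordinates of each such cell are independent, so it is uniform on a subset of $R(\mathbf j,\mathbf a)$ of size at least $2^{|\mathbf j|-D}$. The bad event therefore has probability at most $m6^D64^D\delta_0$.

The set $N(\mathbf v)$ has at most $3^D$ elements, and each product node lies in at most $4^D$ such sets. So an event determined by the offsets on $N(\mathbf v)$ shares variables with at most $\Delta=12^D$ bad events. Choose $\delta_0$ small enough for the Local Lemma, and condition on no bad event. Put

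$$y=\sum_{\mathbf v\text{ light}}\ \sum_{\theta\in\Theta(\mathbf v)}\pm T_\theta F.$$

By Theorem 2, $F-y$ is supported in $B^{\delta_0}$. By (9),

$$\|y\|^2\le5^Dm\sum_{\mathbf v\text{ light}}\ \sum_{\theta\in\Theta(\mathbf v)}\kappa(\mathbf v)\|T_\theta F\|^2.$$

Every operator in this sum avoids $B$, and conditioning has at most doubled the probability of any value of its offsets. Averaging also over the shifts gives $\mathbb E\|y\|^2\le2\cdot5^Dm\,P'_B(F)$. Some outcome is at most this bound. □

Theorem 3 loses a constant factor in the residual. The next lemma will reduce the loss to $1+O(\epsilon)$.

**Lemma 3.** *For every $y$, $B$ and $0<\delta<1$, some $y'$ agrees with $y$ outside $B^\delta$ and satisfies*

$$\|y'\|^2\le P_B(y)+O(\sqrt\delta)\,\|y\|^2.$$

*Proof.* Choose random shifts and expand $y$ in the products of tent spaces. Let $y'$ be the sum of the light components. Then $y'=y$ outside $B^\delta$, and

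$$\mathbb E\|y'\|^2\le P_B(y)+\sum_{(\mathbf j,\mathbf a)\in\mathcal H}p_{\mathbf j}\|Q_{\mathbf j,\mathbf a}y\|^2,$$

where $\mathcal H$ is the set of light tent tests that read a cell of $B$. We must bound the last sum.

On one axis, say that $(l,b)$ is *linked* to $(j,a)$ if $l\le j+2$ and $b$ is at distance less than $2^l$ from the stencil of $(j,a)$. For a fresh random shift, $S_{j+3}$ misses the support of $h_{j,a}$ with probability at least $3/4$. In that case the range of $h_{j,a}$ is orthogonal to all tent spaces of level at least $j+3$. It is always orthogonal to those that vanish on its stencil. So it lies in the sum of the linked tent spaces. Taking expectations,

$$Q_{j,a}\preceq\tfrac43\sum_{(l,b)\text{ linked to }(j,a)}p_lQ_{l,b}. \tag{12}$$

We take the tensor product of (12), where being linked means being linked on every axis. Fix $(\mathbf l,\mathbf b)$ and $\mathbf j$, and count the cells $\mathbf a$ for which $(\mathbf j,\mathbf a)\in\mathcal H$ and $(\mathbf l,\mathbf b)$ is linked to it.

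The count is $O(2^{|\mathbf l|})$ by the definition of a link. It is also $O(\delta2^{|\mathbf j|})$. Indeed, any two such cells are within $10\cdot2^{j_i}$ on axis $i$. So all their stencils lie in the box $R(\mathbf j,\mathbf a)$ of any one of them, which is light. Each cell of $B$ lies in at most $3^D$ of these stencils.

Using the geometric mean of the two bounds, the total coefficient of $p_{\mathbf l}Q_{\mathbf l,\mathbf b}$ is at most

$$O(\sqrt\delta)\sum_{\mathbf j:\ j_i\ge l_i-2\ \forall i}2^{(|\mathbf l|-|\mathbf j|)/2}=O(\sqrt\delta).$$

By (5), $\sum_{\mathcal H}p_{\mathbf j}Q_{\mathbf j,\mathbf a}\preceq O(\sqrt\delta)I$, as required. □

### The algorithm and its guarantee

Give each tent test $T$ a penalty $c_T$ equal to its weight times $\|TF\|^2$. Do the same for each movable test, with an extra factor $\epsilon/C_1$.

1. Minimize $\mu\sum_qz_q+\sum_Tc_T\xi_T$ over $z,\xi\ge0$, subject to $\xi_T+\sum_{q\text{ read by }T}z_q\ge1$ for every test $T$.
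2. Put $B=\{q:z_q\ge\epsilon/6^D\}$, $B_1=B^{\delta_0}$, and $B_2=(B_1)^\delta$ with $\delta=\epsilon^4$.
3. Return the vector $x$ supported on $B_2$ that minimizes $\|F-x\|$.

There are polynomially many tests and boxes, and all penalties are computed by rational linear algebra. So the algorithm is deterministic and runs in polynomial time. The Local Lemma is used only in the analysis.

**Theorem 4.** *Fix $D$ and $\epsilon>0$. There is a constant $C=C(D,\epsilon)$ such that the following hold for $H=(A_1\otimes\cdots\otimes A_D)\,\mathrm{diag}(c)$, with $A_i$ of width $r$ and $c>0$. The unknowns are real, and $r$ is part of the input.*

*(i) The sparse problem has a $(1+\epsilon,C)$-approximation. In particular, we can find a vector with at most $Cr^Dk$ nonzero entries whose residual is within $1+\epsilon$ of the best $k$-sparse vector.*

*(ii) If the $A_i$ are nonnegative, the imaging problem has a $(1+\epsilon,Cr^D)$-approximation.*

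*(iii) If the $A_i$ are nonnegative, we can find in polynomial time an image whose energy (1) is at most $(1+\epsilon)\|Hf^*-o\|_2^2+Cr^D\lambda|\partial f^*|$ for every image $f^*$.*

*Proof.* Let $z$ indicate the cells in the support of $x^*$, and let $\xi$ indicate the tests that avoid them. For these tests $TF=T(F-x^*)$. By (11), the linear program has value at most $(1+\epsilon)\Psi$.

Consequently $|B|=O(\Psi/(\epsilon\mu))=O(k/\epsilon^2)$. Two applications of Lemma 2 give $|B_2|=O(\epsilon^{-4D-2}k)$.

In the optimal solution of the program, every test avoiding $B$ has $\xi_T\ge1-\epsilon$. Hence

$$P_B(F)+\frac{\epsilon}{C_1}P'_B(F)\le\frac{1+\epsilon}{1-\epsilon}\Psi.$$

Theorem 3 gives $y$ that equals $F$ outside $B_1$, with $\|y\|^2=O(\Psi/\epsilon)$. Tests avoiding $B_1$ cannot distinguish $y$ from $F$, so $P_{B_1}(y)=P_{B_1}(F)\le P_B(F)$. Lemma 3, applied to $y$ and $B_1$, gives $y'$ that equals $F$ outside $B_2$, with

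$$\|y'\|^2\le P_B(F)+O(\epsilon^2)\|y\|^2\le(1+O(\epsilon))\Psi.$$

The vector $F-y'$ is a candidate in step 3. By (8), the output has residual at most

$$\rho_0+(1+O(\epsilon))\Psi\le(1+O(\epsilon))\rho.$$

Rescaling $\epsilon$ proves (i). Part (ii) follows from Theorem 1. For (iii), run (ii) for every $k$ up to the number of edges, and keep the image of least energy. □

## 5 The Problem with Two Receivers is Hard

With two receivers, the residual is $\|H_1f-o_1\|_2^2+\|H_2f-o_2\|_2^2$, where each $H_i$ has its own blur and sensitivity. A routine wiring construction then encodes any linear system. Unless P = NP, the minimum number of nonzero entries in a solution of a rational system $Kz=b$, $b\ne0$, cannot be approximated within any constant [1].

We may assume that all entries of $K$ are positive. To arrange this, add a variable $z_0$ and the equation $z_0+\sum_jz_j=0$, and add a large multiple of this equation to all others. The optimum grows by at most one.

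Let $K$ be $p\times q$. Take a grid with columns $0,\dots,2q$ and rows $1,\dots,Y$, where $Y=(q+1)p$.

The first receiver has unit sensitivity and observes $f(2j-1,y)+f(2j-1,y+1)=0$ for all $j\le q$ and $y<Y$. This makes $z_j=(-1)^{j+y}f(2j-1,y)$ independent of $y$.

The second has sensitivity $K_{yj}$ at $(2j-1,y)$ for $y\le p$, and $1$ elsewhere. In each row $y\le p$ it observes

$$f(0,y)=0,\qquad f(2q,y)=(-1)^{q+y+1}b_y,$$

$$f(2j-2,y)+K_{yj}f(2j-1,y)+f(2j,y)=0\qquad(1\le j\le q).$$

Both receivers are nonnegative and separable, of width at most three.

In an image of residual zero, $(-1)^{j+y+1}f(2j,y)$ is the $j$th partial sum of $(Kz)_y$, so $Kz=b$. If $z$ has $s$ nonzero entries, the image has at least $s(Y-1)\ge sY/2$ jumps. Conversely, such a solution $z$ gives an image of residual zero with at most $2sY$ nonzero pixels, and hence at most $8sY$ jumps. Trying every budget $k$, an $(\alpha,C)$-approximation would approximate the sparsest solution within a constant.

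**Theorem 5.** *Unless P = NP, the imaging problem with two separable receivers has no $(\alpha,C)$-approximation for any constants $\alpha$ and $C$, even for $D=2$ and $r=3$.* □
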